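# One Comparison is All You Need

Claude

*Autonomous unpublished manuscript*

## Abstract

The UCB$^\tau$ algorithm of Chen and Lu replaces the usual $1/\sqrt n$ exploration bonus by one of order $1/n^\tau$, where $\tau\ge 1/2$. Its main guarantee is a logarithmic bound on the expected number of pulls of a sub-optimal arm. We prove this bound in three short steps from a single comparison of two indices, using only the inequalities of Bernoulli and Hoeffding. The proof needs no auxiliary lemma and gives the additive constant in closed form. One further case distinction lowers the leading constant to its exact value. This also settles a factor of 2 by which the printed theorem differs from its original proof: the stronger, printed form is true exactly when $1\le\tau\le2$.

## 1 Introduction

An Upper Confidence Bound (UCB) policy scores each arm of a bandit by its empirical mean plus a bonus, and pulls the arm with the highest score (Lai & Robbins 1985; Auer et al. 2002). The classical bonus is the width of a confidence interval, so the optimal arm rarely scores below its true mean. The familiar short regret proofs rest on this optimism.

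Chen & Lu (2023) showed that logarithmic regret survives when the bonus decays faster than the confidence width, in which case optimism is no longer guaranteed. Their UCB$^\tau$ policy uses the index

$$
I_a(t)=\hat\mu_{a,N_a(t-1)}+\left(\frac{\alpha_a\log t}{N_a(t-1)}\right)^{\tau},\qquad \tau\ge\frac12 . \tag{1}
$$

Their main theorem bounds the pulls of a sub-optimal arm $a$ when the exploration mass $\alpha_*$ of the optimal arm exceeds

$$
\beta_a(\tau)\triangleq\left(\frac{\Delta_a}{2\tau}\right)^{1/\tau}\frac{2\sigma_*^2}{\Delta_a^2}. \tag{2}
$$

The original proof dominates the number of pulls by two counters, estimates each in its own lemma, and then matches three slack parameters.

**Outline of Contributions.** Theorem 1 proves the bound directly. By convexity, the bonus in (1) is at least a classical confidence width minus a fixed fraction of the gap. We insert this into the index comparison at the $(m+1)$-th pull of arm $a$. The exponent, the round and the horizon then all disappear before any probability is computed, and one union bound finishes the proof.

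Theorem 2 refines the comparison and shows that $\mathbb E[N_a(T)]\sim\alpha_a\Delta_a^{-1/\tau}\log T$. Section 4 reads off risk bounds from the same calculation.

**Limitation.** The display in Theorem 1 of Chen & Lu (2023) has a factor 2 in its denominator. This factor is absent both from their proof and from their restatement of the bound in the second remark after the theorem. Our Theorem 1 is the version they derive and use. Corollary 3 proves the printed version too for $1\le\tau\le2$, and shows that it is false for every other $\tau\ge1/2$.

**Takeaway for practitioners.** The two exploration masses have separate roles. Once $\alpha_*$ clears the threshold (2), the leading cost of arm $a$ is proportional to $\alpha_a$ and does not depend on $\alpha_*$.

## 2 Formalism

**Notation.** We write $[K]=\{1,\dots,K\}$ for the set of arms, $T$ for the horizon, and $N_b(t)$ for the number of pulls of arm $b$ in rounds $1,\dots,t$. The subscript $*$ refers to the optimal arm.

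### 2.1 Warm-up: Stochastic MAB

Arm $b\in[K]$ has a reward distribution $P_b$ with mean $\mu_b$ and gap $\Delta_b=\mu_*-\mu_b$. It is $\sigma_b$-subGaussian for some $\sigma_b>0$: if $X\sim P_b$, then $\mathbb E[e^{\lambda(X-\mu_b)}]\le e^{\lambda^2\sigma_b^2/2}$ for all real $\lambda$. For a deterministic arm, $\sigma_b$ may be taken arbitrarily small.

Each arm has its own independent sequence of i.i.d. rewards, and its $n$-th pull reveals the $n$-th term. This gives the same law of trajectories as indexing rewards by rounds, because in both models the reward has law $P_b$ given the history and the chosen arm $b$ (Lattimore & Szepesvári 2020, Section 4.6).

Let $\hat\mu_{b,n}$ be the average of the first $n$ terms for arm $b$. Hoeffding's inequality (ibid., Corollary 5.5) states that, for either sign,

$$
\mathbb P\big(\pm(\hat\mu_{b,n}-\mu_b)\ge x\big)\le e^{-nx^2/(2\sigma_b^2)},\qquad n\ge1,\ x\ge0. \tag{3}
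$$

### 2.2 Upper Confidence Bound

Fix $\tau\ge1/2$ and positive masses $\alpha_1,\dots,\alpha_K$. In round $t$, UCB$^\tau$ pulls an arm maximizing (1), with an arbitrary tie-breaking rule. An arm that has never been pulled has index $+\infty$. We denote the bonus by

$$
c_{t,n,b}\triangleq\left(\frac{\alpha_b\log t}{n}\right)^\tau ,
$$

and note that it increases with $t$.

## 3 Regret Analysis

The regret equals $\sum_a\Delta_a\mathbb E[N_a(T)]$, so it suffices to study one sub-optimal arm at a time.

### 3.1 Distribution-dependent regret

Auer et al. (2002) and Chen & Lu (2023) count pulls round by round. For deviation bounds, Audibert et al. (2009) instead examine the round in which a given pull occurs. We take the second viewpoint and make the tail bound sharp enough to be summed, so that the expectation needs no separate argument.

**Theorem 1.** *Let $\tau\ge1/2$, let $a$ be a sub-optimal arm with $\alpha_*>\beta_a(\tau)$, and let $0<\eta<1/(2\tau)$. Then, for every $T\ge1$, UCB$^\tau$ satisfies*

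$$
\mathbb E[N_a(T)]\le\frac{\alpha_a\log T}{\big[(\frac1{2\tau}-\eta)\Delta_a\big]^{1/\tau}}
+1+\frac{8}{\eta^2\Delta_a^2}\left(\sigma_a^2+\frac{\alpha_*\sigma_*^2}{\alpha_*-\beta_a(\tau)}\right). \tag{4}
$$

**Remark.** By (2), the leading term equals
$$
(1-2\tau\eta)^{-1/\tau}\,\frac{\alpha_a}{\beta_a(\tau)}\,\frac{2\sigma_*^2}{\Delta_a^2}\log T,
$$
which is the form that Chen and Lu compare with the Lai–Robbins bound.

*Proof.* Write $\Delta=\Delta_a$, let $u$ be the first term on the right of (4), and set

$$
k=\frac1{2\tau},\qquad p=\frac{\alpha_*}{\beta_a(\tau)},\qquad \varepsilon=\frac{\eta\Delta}2,\qquad w_{m,n}=\sqrt{\frac{2p\sigma_*^2\log m}{n}} .
$$

*Step 1: take a tangent.* By (2) and Bernoulli's inequality $x^{2\tau}\ge1+2\tau(x-1)$, valid for $x\ge0$,

$$
c_{m,n,*}=k\Delta\left(\frac{w_{m,n}}{\Delta}\right)^{2\tau}\ge w_{m,n}-(1-k)\Delta. \tag{5}
$$

*Step 2: compare once.* Let $m>u$ be an integer, so that $m\ge1$ and $c_{T,m,a}\le(k-\eta)\Delta$. If $N_a(T)>m$, then arm $a$ is pulled for the $(m+1)$-th time in some round $t$ with $m<t\le T$. In that round $I_*(t)\le I_a(t)<\infty$. Hence $n=N_*(t-1)\ge1$, and

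$$
(\hat\mu_{a,m}-\mu_a)+(\mu_*-\hat\mu_{*,n})\ \ge\ \Delta+c_{t,n,*}-c_{t,m,a}. \tag{6}
$$

Since $c_{t,n,*}\ge c_{m,n,*}$ and $c_{t,m,a}\le(k-\eta)\Delta$, inequality (5) turns this into

$$
(\hat\mu_{a,m}-\mu_a)+(\mu_*-\hat\mu_{*,n})\ \ge\ 2\varepsilon+w_{m,n}. \tag{7}
$$

*Step 3: sum the tails.* By (7), either $\hat\mu_{a,m}-\mu_a\ge\varepsilon$, or $\mu_*-\hat\mu_{*,n}\ge\varepsilon+w_{m,n}$ for some $n\ge1$. Apply a union bound, (3), and $(\varepsilon+w)^2\ge\varepsilon^2+w^2$:

$$
\mathbb P(N_a(T)>m)\ \le\ e^{-m\varepsilon^2/(2\sigma_a^2)}+m^{-p}\sum_{n\ge1}e^{-n\varepsilon^2/(2\sigma_*^2)}. \tag{8}
$$

At most $u+1$ integers $m\ge0$ satisfy $m\le u$. Also $\sum_{j\ge1}e^{-jx}\le1/x$ for $x>0$, and $\sum_{m\ge1}m^{-p}\le p/(p-1)$ because $p>1$. Therefore

$$
\mathbb E[N_a(T)]=\sum_{m\ge0}\mathbb P(N_a(T)>m)\le u+1+\frac{2\sigma_a^2}{\varepsilon^2}+\frac{2\sigma_*^2}{\varepsilon^2}\cdot\frac p{p-1},
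$$

which is (4). ∎

### 3.2 The exact constant

Step 2 bounds the two bonuses separately, although they share the factor $(\log t)^\tau$. Keeping them together gives the best possible leading term.

**Theorem 2.** *Let $\tau\ge1/2$, and let $a$ be a sub-optimal arm with $\alpha_*>\beta_a(\tau)$. For every $0<d<\Delta_a$,*

$$
\mathbb E[N_a(T)]\le\frac{\alpha_a}{d^{1/\tau}}\log T+O(1), \tag{9}
$$

*where the $O(1)$ term may depend on the instance, the policy and $d$. Moreover,*

$$
\lim_{T\to\infty}\frac{\mathbb E[N_a(T)]}{\log T}=\frac{\alpha_a}{\Delta_a^{1/\tau}}. \tag{10}
$$

*Proof.* Keep $\Delta,k,p,w_{m,n}$ as above, but set $u=\alpha_ad^{-1/\tau}\log T$ and $\varepsilon=\frac13\min\{k\Delta,\Delta-d\}$. Since $(\log m)/m\to0$, there is an $m_0\ge0$, independent of $T$, such that

$$
c_{m,m,a}\le\varepsilon\quad\text{and}\quad\frac{2p\sigma_*^2\alpha_a\log m}{\alpha_*m}\le\varepsilon^2\qquad\text{for all }m>m_0 .
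$$

Suppose $N_a(T)>m$ for an integer $m>u+m_0$, and take $t,n$ as in Step 2. The right side of (6) is

$$
D=\Delta+(\log t)^\tau\big[(\alpha_*/n)^\tau-(\alpha_a/m)^\tau\big].
$$

- If $\alpha_*/n\ge\alpha_a/m$, replacing $t$ by $m$ does not increase $D$. By (5),
$$D\ge\Delta+c_{m,n,*}-c_{m,m,a}\ge w_{m,n}+k\Delta-\varepsilon\ge w_{m,n}+2\varepsilon.$$
- If $\alpha_*/n<\alpha_a/m$, the choice of $m_0$ gives $w_{m,n}\le\varepsilon$. Hence
$$D\ge\Delta-c_{T,m,a}\ge\Delta-d\ge3\varepsilon\ge w_{m,n}+2\varepsilon.$$

Thus (7) holds in both cases, and Step 3 with $u+m_0$ in place of $u$ proves (9). Letting $d\uparrow\Delta_a$ gives the upper half of (10). The lower half is proved in Appendix B. ∎

We can now decide the statement exactly as it is printed in Chen & Lu (2023).

**Corollary 3.** *Under the hypotheses of Theorem 2, the bound*

$$
\mathbb E[N_a(T)]\le\frac{\alpha_a}{2\big[(\frac1{2\tau}-\eta)\Delta_a\big]^{1/\tau}}\log T+O(1) \tag{11}
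$$

*holds for every $\eta\in(0,\frac1{2\tau})$ if and only if $1\le\tau\le2$.*

*Proof.* Inequality (11) is (9) with $d=2^\tau(\frac1{2\tau}-\eta)\Delta_a$. If $2^\tau\le2\tau$, then $d<\Delta_a$ for every admissible $\eta$, and Theorem 2 applies. If $2^\tau>2\tau$, then $d>\Delta_a$ for small $\eta$, and (11) contradicts (10). The strictly convex function $2^\tau-2\tau$ vanishes at $1$ and $2$, so it is non-positive exactly on $[1,2]$. ∎

## 4 Risk Analysis

In this section $u$, $p$ and $\eta$ are as in the proof of Theorem 1. That proof uses $p>1$ only in its last summation, so (8) holds for every $\alpha_*>0$.

### 4.1 High probability bound

Summing the geometric series in (8) gives, for every integer $m>u$,

$$
\mathbb P(N_a(T)>m)\le\exp\left(-\frac{m\eta^2\Delta_a^2}{8\sigma_a^2}\right)+\frac{8\sigma_*^2}{\eta^2\Delta_a^2}\,m^{-p}. \tag{12}
$$

The corresponding estimate of Chen and Lu takes a union bound over rounds. It therefore carries a factor $T$ in the first term and loses a power of $m$ in the second.

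### 4.2 The price of under-exploration

If $p\le1$, then $\sum_{m=1}^Tm^{-p}\le T^{1-p}\sum_{m=1}^T m^{-1}\le T^{1-p}(1+\log T)$. Since $N_a(T)\le T$, summing (12) gives

$$
\mathbb E[N_a(T)]\le u+1+\frac8{\eta^2\Delta_a^2}\Big(\sigma_a^2+\sigma_*^2\,T^{1-p}(1+\log T)\Big).
$$

This recovers their rate $\tilde O(T^{1-\alpha_*/\beta_a(\tau)})$.

## 5 Discussion

| | Chen & Lu (2023) | Proof of Theorem 1 |
|---|---|---|
| Counting pulls | two counters, one lemma for each | one tail sum |
| Handling $\tau$ | butterfly lemma and an auxiliary family of thresholds | the tangent (5) |
| Slack parameters | $\varepsilon_1,\varepsilon_2,\delta$ | $\varepsilon=\eta\Delta_a/2$ |
| Additive constant | involves a $\delta$ chosen by continuity | closed form |
| Tail bound | separate proof | the intermediate step (8) |

*Table 1: Ingredients of the two proofs.*

**Why one slack suffices.** The original proof splits the gap between the two arms first. It must then borrow a further $\delta$ from the margin $\alpha_*-\beta_a(\tau)$ to make the sum over $n$ converge. In (7) the terms $k\Delta_a$ cancel, and the remaining $\eta\Delta_a$ pays for both geometric series.

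**The endpoint $\tau=1/2$.** Here the original parameter choice becomes $\varepsilon_1=0$ and $k=1$, which lies outside the hypotheses of the second counting lemma. In our proof (5) simply becomes an equality.

## Appendix A: Related Works

The algorithm, the threshold (2) and the leading term of Theorem 1 are due to Chen & Lu (2023). We know of no other proof for general $\tau$. The short "good event" proofs for UCB (Lattimore & Szepesvári 2020, Theorem 7.1; Krishnamurthy 2025) require the bonus to be a confidence radius at a fixed level, and they lose a constant factor. They do not yield Theorem 1. For $\tau=1/2$, sharp constants follow from the two-counter argument of Lattimore & Szepesvári (2020, Chapter 8). Salomon et al. (2011) treat small exploration masses by peeling.

Each device in our proof has a precedent. Comparing indices at a specified pull, and using monotonicity of the bonus in time, go back at least to the deviation analysis of Audibert et al. (2009). Related comparisons appear in Simchi-Levi et al. (2022) and in the risk analysis of Chen and Lu. The use of $(\varepsilon+w)^2\ge\varepsilon^2+w^2$ to make a union bound summable appears in the proof of Theorem 8.1 of Lattimore & Szepesvári (2020), and again in Chen and Lu. Bernoulli's inequality, like their butterfly inequality, is a form of the weighted AM–GM inequality.

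Our contribution is to apply the convexity directly to the bonus and so reach the single inequality (7), which replaces both counting lemmas. The case distinction in Theorem 2 then extends (7) down to the exact constant.

Almost sure analogues of (10) are known for bonuses of the form $g(t)/n$ (Cowan & Katehakis 2015) and for the square-root bonus (Fan & Glynn 2022). Appendix B is a pathwise argument of the same kind.

## Appendix B: Proofs in Section 3

It remains to prove the lower half of (10). None of the upper bounds depends on it.

By the strong law of large numbers, almost surely $\hat\mu_{b,n}\to\mu_b$ for every arm $b$. Fix such an outcome. For each $T$, choose an arm $b$ with $N_b(T)\ge T/K$, and let $t\in[T/K,T]$ be the round of its last pull up to $T$. At the start of that round the arm has at least $T/K-1$ samples. Since there are finitely many arms, $I_b(t)\le\mu_*+o(1)$ as $T\to\infty$.

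Put $m=N_a(t-1)\le N_a(T)$. For large $T$, the inequality $I_a(t)\le I_b(t)$ gives $m\ge1$ and

$$
\hat\mu_{a,m}+\left(\frac{\alpha_a\log(T/K)}{m}\right)^\tau\le\mu_*+o(1).
$$

The convergent sequence $(\hat\mu_{a,j})_{j\ge1}$ is bounded, so this forces $m\to\infty$. Hence $\hat\mu_{a,m}\to\mu_a$, and the second term on the left is at most $\Delta_a+o(1)$. It follows that

$$
\liminf_{T\to\infty}\frac{N_a(T)}{\log T}\ge\frac{\alpha_a}{\Delta_a^{1/\tau}}\qquad\text{almost surely.}
$$

Fatou's lemma gives the same lower bound for $\liminf_{T\to\infty}\mathbb E[N_a(T)]/\log T$. ∎
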